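# Beyond the Modal Cube: The Reach of Non-deterministic Truth Tables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The truth-table procedures of Grätz and of Leme, Olarte, Pimentel and Coniglio list the rows allowed by a finite non-deterministic matrix and then delete the rows that lack support from other rows. We determine the reach of this method for structural consequence relations in a finite signature with a binary connective. With all formulas as columns, it characterizes exactly the finitary, recursively enumerable logics. A finitary logic is decided by tables with $O(n^k)$ polynomial-time computable columns, where $n$ counts subformulas, exactly when it is decidable in time $2^{O(n^k)}$. In particular, a normal unimodal logic has truth tables of polynomial width if and only if it is in EXPTIME. These tables use auxiliary columns and values without a modal meaning. We also consider tables whose only columns are subformulas, whose values are defined by one-variable modal formulas, and whose support conditions hold for the canonical accessibility relation. A logic with such a table has Craig interpolation, and exactly seventeen consistent normal extensions of S4 have one.

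**Keywords:** Modal logic · Non-deterministic matrices · Truth tables · Complexity · Interpolation

## 1 Introduction

A truth table decides a formula by inspecting finitely many assignments of values to its parts. Dugundji [8] showed that the familiar modal logics have no finite truth-functional semantics. Kearns [12] recovered a four-valued semantics for KT, S4 and S5 by giving up truth-functionality. He used what is now called a non-deterministic matrix, or *Nmatrix* [1], together with an infinite hierarchy of restrictions on its valuations.

Grätz [11] obtained algorithms from this idea for KT and S4. One writes down all rows allowed by the Nmatrix. Certain values demand the presence of another, suitably related row, and rows whose demands are not met are deleted. Related procedures were given for K and KT [15] and for intuitionistic logic [16]. Leme, Olarte, Pimentel and Coniglio [18] treated all fifteen logics of the modal cube, deriving the demands from a *modal characterization* of eight truth values. Some procedures of this kind have since been implemented with SMT solvers [17].

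How far does the method go? The authors of [18] propose extending it to a wider class of modal systems and studying its complexity-theoretic content. Restricted Nmatrices [7] provide a general setting, but they allow arbitrary sets of valuations and so need not be finite objects. Coniglio, Pawłowski and Skurt [6] impose modal axioms directly as restrictions on valuations. They leave open the treatment of infinite sets of axioms, and of decidability in the presence of global rules.

We keep the finite format of Grätz's deletion procedure and prove three kinds of results.

**Semantics.** Consider logics in a finite signature with a binary connective $\to$. When all formulas serve as columns, the format characterizes exactly the finitary, recursively enumerable logics (Theorem 1).

**Decision procedures.** For such finitary logics, the width of a table corresponds to deterministic time: $O(n^k)$ polynomial-time computable columns suffice exactly when the logic is decidable in time $2^{O(n^k)}$ (Theorem 2). For $k=1$ we use at most $4n$ columns. For $k=2$ we use the subformulas and the implications between them. Thus every normal unimodal logic in EXPTIME has finite-valued truth tables of polynomial width, whether or not it has a Kripke semantics. No other normal unimodal logic has them.

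**Values with a meaning.** The tables behind these results encode computations. The recipe of [18] asks for more: values are defined by modal formulas, support reflects accessibility, and only subformulas occur as columns. We call such tables *transparent*. They force Craig interpolation (Theorem 3), but interpolation does not suffice. Exactly seventeen consistent normal extensions of S4 have a transparent table, however many values are allowed (Theorem 4). This is a Dugundji-type theorem for the recipe.

Several ingredients have precedents. Row deletion resembles Pratt's elimination of types [20]. Machines have been encoded in Nmatrices to prove undecidability results [3], and Theorem 1 is similar in spirit to the expressiveness theorem for existential rules in [21]. The difficulty here is that a table cannot single out a column, since its rules treat all columns with the same value alike. The proof of Theorem 3 adapts the amalgamation of canonical models [19] and is close to Kracht's derivation of interpolation from splitting reductions [13]. Theorem 4 uses Maksimova's bound on interpolation above S4 [9].

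## 2 Preliminaries

Fix a finite signature containing a binary connective $\to$, about whose meaning nothing is assumed. Let $\mathit{For}$ be the set of formulas over countably many variables. A *logic* is a substitution-invariant Tarskian consequence relation $\vdash$ on $\mathit{For}$. A set of formulas is *closed* if it is non-empty and closed under subformulas.

A *sequent* is a pair $(\Gamma,\varphi)$ with $\Gamma$ finite. Its *size* $n$ is the number of formulas in $\mathrm{sub}(\Gamma\cup\{\varphi\})$. Algorithms receive formulas as graphs with one node per subformula. Decidability and recursive enumerability of a logic refer to its derivable sequents. We write $[m]=\{1,\dots,m\}$.

**Definition 1 (Nmatrix, row).** An *Nmatrix* consists of a set $\mathcal V$ of values, a non-empty proper subset $\mathcal D$ of designated values, and a function $\tilde c:\mathcal V^r\to\wp(\mathcal V)\setminus\{\varnothing\}$ for each $r$-ary connective $c$. A *row* on a closed set $\Lambda$ is a map $v:\Lambda\to\mathcal V$ such that
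$$v(c(\alpha_1,\dots,\alpha_r))\in\tilde c(v(\alpha_1),\dots,v(\alpha_r))$$
whenever $c(\alpha_1,\dots,\alpha_r)\in\Lambda$. The members of $\Lambda$ are the *columns*.

**Definition 2 (Table system).** A *table system* $\mathcal T$ consists of a finite Nmatrix, a relation ${\Rightarrow}\subseteq\mathcal V^2$, and a set of *dependencies* $\iota\rightsquigarrow U$ with $\iota\in\mathcal V$ and $U\subseteq\mathcal V$. For rows, $v\Rightarrow w$ means that $v(\beta)\Rightarrow w(\beta)$ for every column $\beta$. A set $\Pi$ of rows on $\Lambda$ is a *model* if, whenever $v\in\Pi$ and $v(\alpha)\rightsquigarrow U$, some $w\in\Pi$ satisfies $v\Rightarrow w$ and $w(\alpha)\in U$.

This is the format of [18, Sect. 4.1], except that we do not allow the additional condition on three rows used there for K5 and KD5.

The union of all models on $\Lambda$ is a model, the *table* $\mathcal T(\Lambda)$. For finite $\Lambda$ it is computed by repeatedly deleting unsupported rows. For $\Gamma\cup\{\varphi\}\subseteq\Lambda$, write $\Gamma\models_\Lambda\varphi$ if every row of $\mathcal T(\Lambda)$ that designates all of $\Gamma$ also designates $\varphi$. The restriction of a model to a smaller closed set is a model, so
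$$\Lambda\subseteq\Lambda'\ \text{ and }\ \Gamma\models_\Lambda\varphi\quad\text{imply}\quad\Gamma\models_{\Lambda'}\varphi. \tag{1}$$

**Definition 3 (Characterizing and deciding).** $\mathcal T$ *characterizes* $\vdash$ if ${\vdash}={\models_{\mathit{For}}}$. Let $C$ assign a finite closed set $C(\Lambda)\supseteq\Lambda$ to every finite closed $\Lambda$. Then $\mathcal T$ *decides* $\vdash$ *on the columns* $C(\Lambda)$ if, for every sequent and for $\Lambda=\mathrm{sub}(\Gamma\cup\{\varphi\})$,
$$\Gamma\vdash\varphi\quad\text{iff}\quad\Gamma\models_{C(\Lambda)}\varphi .$$

We use two choices of columns. The first is
$$\Lambda^{(1)}=\Lambda,\qquad \Lambda^{(k+1)}=\Lambda^{(k)}\cup\{\alpha\to\beta\mid\alpha\in\Lambda,\ \beta\in\Lambda^{(k)}\}.$$
For the second, list $\Lambda$ as $\alpha_1,\dots,\alpha_n$ with subformulas first. Put $\sigma_0=\alpha_1$ and
$$\sigma_i=(\alpha_i\to\tau_i)\to\sigma_{i-1}.$$
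Here $\tau_i=c(\sigma_{j_1},\dots,\sigma_{j_r})$ if $\alpha_i=c(\alpha_{j_1},\dots,\alpha_{j_r})$, and $\tau_i=\alpha_i$ if $\alpha_i$ is a variable. Let $\Lambda^+=\mathrm{sub}(\sigma_n)$. Then $|\Lambda^+|\le 4n$.

**Lemma 1 (Compactness).** $\Gamma\models_{\mathit{For}}\varphi$ iff $\Gamma\cap\Lambda\models_\Lambda\varphi$ for some finite closed $\Lambda\ni\varphi$.

*Proof.* One direction follows from (1). For the other, let $\Pi$ consist of the rows on $\mathit{For}$ whose restriction to each finite closed $\Lambda$ lies in $\mathcal T(\Lambda)$. Suppose $v\in\Pi$ and $v(\alpha)\rightsquigarrow U$. For each finite closed $\Lambda\ni\alpha$, the rows of $\mathcal T(\Lambda)$ meeting this demand of $v|_\Lambda$ form a finite non-empty set. Restriction maps these sets into one another, so König's lemma gives a row of $\Pi$ meeting the demand. Hence $\Pi$ is a model. If $\Gamma\cap\Lambda\not\models_\Lambda\varphi$ for all finite closed $\Lambda\ni\varphi$, the same argument gives a row of $\Pi$ that designates $\Gamma$ but not $\varphi$. ∎

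## 3 Truth Tables and Computation

We first compile programs for a two-player game into table systems (Section 3.1). We then show how one player can maintain a reliable memory although he cannot single out a column (Section 3.2). Finally, we use this memory to run an algorithm for the logic (Section 3.3).

### 3.1 From Programs to Tables

A *program* has finitely many *marks*, which are variables ranging over sets of columns. One of them, $\mathit{Des}$, is never modified. A *term* is a Boolean combination of marks. We write $\mathbf 1$ for the set of all columns and $\bar t$ for the complement of $t$. For a connective $c$, the expression $c(t_1,\dots,t_r)$ denotes the set of columns $c(\alpha_1,\dots,\alpha_r)$ with $\alpha_i\in t_i$ for all $i$.

The program has finitely many states, and its initial state $s_0$ is not a successor of any state. Each state specifies its successors and carries one of the following instructions for the players, Prover and Refuter.

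- $X:=t$. The mark $X$ receives the value of $t$.
- **guess** $X$. Refuter gives $X$ any value.
- **pick** $X$. Prover chooses a column, and Refuter gives $X$ any value containing it.
- **find** $t$. Prover loses if $t$ is empty.
- **require** $c(t_1,\dots,t_r)\subseteq t$. Refuter loses if the inclusion fails.
- A choice between two successors, made by a specified player.
- **accept**. Refuter loses.

Refuter wins infinite plays. For $\Theta\subseteq C$, the game $G(C,\Theta)$ is played on the closed set $C$ and starts at $s_0$, with $\mathit{Des}=\Theta$ and all other marks empty.

Call $C$ *connected* if the undirected graph of its immediate-subformula relation is connected. The sets $\mathit{For}$, $\Lambda^+$ and $\Lambda^{(k)}$ for $k\ge2$ are connected.

**Lemma 2 (Compilation).** For every program there is a table system $\mathcal T$ such that, for all connected $C$ and all $\Theta\subseteq C$, Refuter has a winning strategy in $G(C,\Theta)$ iff some row of $\mathcal T(C)$ designates exactly $\Theta$.

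*Proof.* The values are a symbol $\dagger$ and the pairs $(s,a)$, where $s$ is a state and $a$ is a set of marks. A value is designated iff it is a pair with $\mathit{Des}\in a$. Let $V_s$ be the set of pairs with first component $s$. Write $a\models t$ if a column belonging to exactly the marks in $a$ belongs to $t$.

The set $\tilde c(\iota_1,\dots,\iota_r)$ contains $\dagger$. It also contains each $(s,a)$ such that

- every $\iota_i$ has the form $(s,a_i)$, and
- if $s$ carries **require** $c(t_1,\dots,t_r)\subseteq t$ and $a_i\models t_i$ for all $i$, then $a\models t$.

By connectedness, a row without $\dagger$ has the same state in all columns. Such rows are therefore exactly the game positions in which no requirement is being violated.

Put $(s,a)\Rightarrow(s_0,a\cap\{\mathit{Des}\})$. Also put $(s,a)\Rightarrow(s',a')$ when $s'$ is a successor of $s$ and the instruction permits the change from $a$ to $a'$. Thus $X:=t$ updates $X$ as prescribed, **guess** $X$ and **pick** $X$ may change only $X$, and the other instructions change nothing.

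The dependencies are $\dagger\rightsquigarrow\varnothing$, the *restart* $(s,a)\rightsquigarrow V_{s_0}$, and the following, where $s',s''$ are the successors of $s$.

| Instruction at $s$ | Sets $U$ with $(s,a)\rightsquigarrow U$ |
|---|---|
| assignment, **guess**, **require** | $V_{s'}$ |
| **pick** $X$ | $\{(s',a') : X\in a'\}$ |
| **find** $t$ | $V_{s'}$, provided $a\models t$ |
| Prover's choice | both $V_{s'}$ and $V_{s''}$ |
| Refuter's choice | $V_{s'}\cup V_{s''}$ |
| **accept** | $\varnothing$ |

If Refuter has a winning strategy, the positions reachable under it form a model. The initial position meets the restart demands, and the strategy meets the others.

Conversely, suppose that a row of $\mathcal T(C)$ designates exactly $\Theta$. No row of the table contains $\dagger$, so the restart demand puts the initial position of $G(C,\Theta)$ in the table. The other dependencies let Refuter keep the play inside the table, where she never loses. ∎

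**Patterns.** The set $c(t_1,\dots,t_r)$ can be computed into an auxiliary mark $Y$ by
$$\textbf{guess }Y;\qquad \textbf{require }c(t_1,\dots,t_r)\subseteq Y;\qquad \textbf{require }c(\mathbf 1,\dots,\bar t_i,\dots,\mathbf 1)\subseteq\bar Y\quad(i\in[r]).$$
Unless Refuter loses, $Y$ is then correct on all columns with main connective $c$. By iterating this, we may use nested *patterns*, such as $(X\to\mathbf 1)\to Y$, in assignments and in **find**. By induction, the computed set is correct on every column having the shape of the pattern.

On $\mathit{For}$, Refuter plays *honestly* if she answers each **pick** with a singleton and computes each pattern exactly. The only other **guess** we use occurs in Lemma 4, where her honest answer is specified.

### 3.2 Reliable Memory

A *layout of dimension* $k$ consists of a set-up routine, which fixes a number $m\ge1$, and some subroutines. These act on registers $x,y,\dots$ ranging over $[m]$ and on Boolean arrays indexed by $[m]^k$, initially zero. They are:

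- *loading* a register with a number chosen by Prover;
- the *order tests* $x=1$, $x=m$, $x=y$ and $y=x+1$;
- *updating* the array entry addressed by $k$ registers, and *array tests* that the entry is $0$ or that it is $1$;
- the *formula tests* "$x=c(y_1,\dots,y_r)$", "$x$ is designated" and "$x$ is undesignated".

Prover loses if he fails a test. A register $x$ is stored in a mark $X$, so registers can be copied by assignment. We need one guarantee for each player.

A layout is *exact* if the following holds on $\mathit{For}$ against honest play. No requirement is violated. A completed set-up determines formulas $\beta_1,\dots,\beta_m$. Completed loads and updates have their stated effects. A test can be passed only if it is true, where the formula tests are read as $\beta_x=c(\beta_{y_1},\dots,\beta_{y_r})$, $\beta_x\in\mathit{Des}$ and $\beta_x\notin\mathit{Des}$.

A layout is *usable for $\Lambda$ on $C$* if Prover can achieve the following on $C$ against any Refuter who violates no requirement. He completes the set-up and obtains a surjection $h:\Lambda\to[m]$. Afterwards he can load any number, updates have their stated effects, and he can pass all true order and array tests. He can also pass each formula test obtained by applying $h$ to a true statement $\alpha=c(\alpha_1,\dots,\alpha_r)$, $\alpha\in\mathit{Des}$ or $\alpha\notin\mathit{Des}$ about members of $\Lambda$.

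When Refuter answers a **pick** with several columns, she in effect claims that they are the same formula. The first layout records these claims in the implication columns and holds her to them.

**Lemma 3 (Implication layout).** For each $k\ge2$ there is an exact layout of dimension $k$, with pairwise distinct $\beta_i$, that is usable for every finite closed $\Lambda$ on $\Lambda^{(k)}$.

*Proof.* The set-up performs the following round at least once, and repeats it until Prover chooses to stop:
$$\begin{gathered}
\textbf{pick }P;\quad P:=P\setminus S;\quad\textbf{find }P;\\
\mathit{Same}:=\mathit{Same}\cup(P\to P);\quad
\mathit{Next}:=\mathit{Next}\cup(\mathit{Last}\to P);\\
S:=S\cup P;\quad\mathit{Last}:=P.
\end{gathered}$$
The first round also sets $\mathit{First}:=P$. Let $m$ be the number of rounds. Loading $x$ is
$$\textbf{pick }X;\quad\textbf{find }X\cap S;\quad\textbf{require }(X\to X)\subseteq\mathit{Same};\quad\textbf{require }(X\to\bar X)\subseteq\overline{\mathit{Same}}.$$
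The order tests apply **find** to $X\cap\mathit{First}$, $X\cap\mathit{Last}$, $X\cap Y$ and $(X\to Y)\cap\mathit{Next}$. The formula tests apply it to $X\cap c(Y_1,\dots,Y_r)$, $X\cap\mathit{Des}$ and $X\setminus\mathit{Des}$.

An array is a mark $A$. To access an entry, compute
$$Z:=X_1\to(X_2\to\cdots\to X_k).$$
The updates are $A:=A\cup Z$ and $A:=A\setminus Z$. The array tests apply **find** to $Z\cap A$ and $Z\setminus A$.

In honest play, round $i$ produces a singleton $\{\beta_i\}$ with $\beta_i$ new. Then $\mathit{Same}=\{\beta_i\to\beta_i\}_i$ and $\mathit{Next}=\{\beta_i\to\beta_{i+1}\}_i$. Each loaded register is a singleton $\{\beta_i\}$, which satisfies both requirements. Each $Z$ is a singleton determining the addressed tuple. Exactness follows.

For usability, Prover picks members of $\Lambda\setminus S$ until $\Lambda\subseteq S$. Let $h(\alpha)$ be the round in which $\alpha$ enters $S$. For $\alpha,\beta\in\Lambda$, correctness of patterns gives
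$$(\alpha\to\beta)\in\mathit{Same}\iff h(\alpha)=h(\beta),\qquad (\alpha\to\beta)\in\mathit{Next}\iff h(\beta)=h(\alpha)+1.$$
To load $i$, Prover picks a member of $h^{-1}(i)$. The two requirements force $X\cap\Lambda=h^{-1}(i)$.

Assign to each tuple $(i_1,\dots,i_k)$ the block of columns $\alpha_1\to(\alpha_2\to\cdots\to\alpha_k)$ with $\alpha_j\in h^{-1}(i_j)$. These blocks are non-empty and pairwise disjoint. The set $Z$ contains the addressed block and misses all the others. Hence each array stays constant on each block, and an update changes only the addressed block. All tests in the definition of usability can now be passed. ∎

With linearly many columns there is no room to record claims about pairs. We use the chain $\sigma_1,\dots,\sigma_n$ instead, whose members Refuter cannot identify.

**Lemma 4 (Linear layout).** There is an exact layout of dimension $1$ that is usable for every finite closed $\Lambda$ on $\Lambda^+$, with $h(\alpha_i)=i$. It has additional *pointer tests* $(x;c,y_1,\dots,y_r)$ such that:

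1. in honest play, for each $x$ at most one tuple $(c,y_1,\dots,y_r)$ passes, and then $y_j<x$ for all $j$;
2. on $\Lambda^+$, Prover can pass the test whenever $\alpha_x=c(\alpha_{y_1},\dots,\alpha_{y_r})$.

*Proof.* The set-up starts with $\mathit{Last}:=\mathbf 1$ and performs one or more rounds
$$\textbf{pick }P;\quad\textbf{find }P\cap((\mathbf 1\to\mathbf 1)\to\mathit{Last});\quad S:=S\cup P;\quad\mathit{Last}:=P.$$
The first round also sets $\mathit{First}:=P$. Loading $x$ is
$$\textbf{pick }X;\quad\textbf{find }X\cap S;\quad\textbf{guess }B;\quad\textbf{require }(\mathbf 1\to(X\cup B))\subseteq B\setminus X.$$
When $X=\{\sigma\}$, the honest $B$ consists of all formulas $\gamma_1\to(\cdots\to(\gamma_l\to\sigma))$ with $l\ge1$. This satisfies the requirement.

Arrays and order tests are as in Lemma 3, with $Z=X$, except that $y=x+1$ is tested by **find** $Y\cap(\mathbf 1\to X)$. For a formula test, each register $X$ involved is first decoded by
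$$\textbf{pick }X';\quad\textbf{find }X\cap((X'\to\mathbf 1)\to\mathbf 1),$$
and the test of Lemma 3 is applied to the primed marks. The pointer test is
$$\textbf{find }X\cap((\mathbf 1\to c(Y_1,\dots,Y_r))\to\mathbf 1).$$

In honest play the set-up produces formulas $\rho_i=(\beta_i\to\gamma_i)\to\rho_{i-1}$ for $i\in[m]$, with $\rho_0$ arbitrary. Each is a proper subformula of the next. Registers are singletons $\{\rho_i\}$, and decoding gives $\{\beta_i\}$. Exactness and item 1 follow from unique readability.

On $\Lambda^+$, Prover picks $\sigma_1,\dots,\sigma_n$ in the set-up, and picks $\sigma_i$ to load $i$. If $\sigma_j\in X$, the requirement puts all later $\sigma_l$ in $B\setminus X$. Hence $X$ contains exactly one of $\sigma_1,\dots,\sigma_n$, the one he picked. The arrays therefore behave correctly on these columns. He decodes $\sigma_i$ by picking $\alpha_i$. The definition of $\sigma_i$ then supplies witnesses for all the required tests. ∎

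**Running machines.** Either layout can simulate an alternating Turing machine with $m^k$ tape cells. Finitely many arrays hold the tape, ordered lexicographically, and $k$ registers hold the head position. Initially, cells number $1$, $m$ and $m^k$ are flagged.

To read a symbol, Prover names it and passes the array tests. To move the head, he loads the new position and certifies it by order tests, naming the coordinate at which the carry stops. Existential moves are his choices, and universal moves are Refuter's. Numbers pass between tape and registers through head positions. Constant factors in the space bound are absorbed in the alphabet.

By exactness, Prover can complete only correct steps against honest play. By usability, he can complete every correct step on the intended columns.

### 3.3 The Characterization Theorems

A *diagram* on $[m]$ consists of at most $m+1$ equations $i=c(j_1,\dots,j_r)$, a set of *premise* indices, and a *conclusion* index. It is *degenerate* if two different equations have the same left side, or if the graph leading from left sides to their arguments has a cycle. Otherwise it is *proper*.

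A proper diagram defines formulas $\delta_1,\dots,\delta_m$ by its equations, with $\delta_i=p_i$ when $i$ has no equation. Its premises and conclusion then define a sequent of size at most $m$. The diagram is an *image* of $(\Lambda,\Gamma,\varphi)$ if, for some substitution $\theta$, its sequent is $(\theta\Gamma,\theta\varphi)$ and $\theta\Lambda\subseteq\{\delta_1,\dots,\delta_m\}$.

**Lemma 5 (Simulation).** Let $\vdash$ be a logic and $k\ge1$. Let $\mathcal A$ be an algorithm on diagrams that runs in time $2^{O(m^k)}$, accepts all degenerate diagrams, and accepts a proper diagram only if its sequent is derivable. Then there is a table system with the following properties.

1. If $\Gamma\nvdash\varphi$, then $\Gamma\not\models_{\mathit{For}}\varphi$.
2. Let $\Lambda\supseteq\Gamma\cup\{\varphi\}$ be finite and closed. Put $C=\Lambda^+$ if $k=1$, and $C=\Lambda^{(k)}$ otherwise. If $\mathcal A$ accepts all images of $(\Lambda,\Gamma,\varphi)$, then $\Gamma\models_C\varphi$.

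*Proof.* Deterministic time $2^{O(s)}$ can be simulated in alternating space $O(s)$ when $s$ is at least logarithmic in the input length [5]. So $\mathcal A$ has an alternating implementation with a read-only input and space $O(m^k)$. We apply Lemma 2 to the following program.

First run the set-up. Prover then presents a diagram. He must pass the formula test for each equation, "designated" for each premise, and "undesignated" for the conclusion. Finally, run the alternating machine on the diagram, and **accept** if it accepts.

For $k\ge2$, Prover presents the diagram by writing its $O(m\log(m+1))$ bits on the tape.

For $k=1$, he goes through the indices and records in arrays which are premises, which is the conclusion, and which have no equation. For each index with an equation, he passes a pointer test and the formula test for the same tuple. The equations are not stored. Whenever the machine needs one, Prover supplies it and passes the pointer test again. By Lemma 4, in honest play this gives access to one fixed proper diagram. Any bit of its code can be recomputed in space $O(m)$.

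(1) Let $\Theta$ be the set of consequences of $\Gamma$, and let Refuter play honestly in $G(\mathit{For},\Theta)$. She wins unless Prover completes the presentation. If he does, the $\beta_i$ satisfy the equations, the premises lie in $\Theta$, and the conclusion does not.

The diagram is proper. For $k=1$ this was just noted. For $k\ge2$ it holds because the $\beta_i$ are distinct finite formulas. The substitution $p_i\mapsto\beta_i$ sends every $\delta_i$ to $\beta_i$. Since $\Theta$ is closed under $\vdash$, the sequent of the diagram is not derivable. So $\mathcal A$ rejects, and Refuter can choose the universal moves so as to avoid acceptance. By Lemma 2, some row of $\mathcal T(\mathit{For})$ designates exactly $\Theta$.

(2) Let $\Gamma\subseteq\Theta\subseteq C$ with $\varphi\notin\Theta$. We show that Prover wins $G(C,\Theta)$. He obtains $h:\Lambda\to[m]$ by usability and considers the equations
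$$h(\alpha)=c(h(\alpha_1),\dots,h(\alpha_r))\qquad\text{for }\alpha=c(\alpha_1,\dots,\alpha_r)\in\Lambda.$$
If two different equations have the same left side, he presents just these two. Otherwise he presents all of them. The premises are $h(\Gamma)$ and the conclusion is $h(\varphi)$. He can pass all the tests.

If the diagram is proper, put $\theta(p)=\delta_{h(p)}$ for the variables in $\Lambda$. By induction, $\theta(\alpha)=\delta_{h(\alpha)}$ for all $\alpha\in\Lambda$, so the diagram is an image. Thus $\mathcal A$ accepts whether or not the diagram is proper, and Prover wins. By Lemma 2, $\Gamma\models_C\varphi$. ∎

**Theorem 1 (Semantics).** A logic in a finite signature with a binary connective is characterized by a table system iff it is finitary and recursively enumerable.

*Proof.* Necessity follows from Lemma 1, since finite tables are computable.

For sufficiency, fix a machine enumerating the derivable sequents. Let $\mathcal A$ accept the degenerate diagrams, and the proper diagrams on $[m]$ whose sequent is a substitution instance of one printed within $m$ steps. There are at most $m$ printed sequents, each with at most $m$ variables, and each variable must be sent to some $\delta_i$. So $\mathcal A$ runs in time $2^{O(m^2)}$, and Lemma 5 applies with $k=2$.

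Suppose $\Gamma\vdash\varphi$. Some $(\Gamma_0,\varphi)$ with $\Gamma_0\subseteq\Gamma$ is printed, say within $N$ steps. Choose a finite closed $\Lambda$ containing $\Gamma_0$, $\varphi$ and a formula of depth at least $N$. Substitution does not decrease depth, so every image of $(\Lambda,\Gamma_0,\varphi)$ has $m\ge N$ and is accepted. Lemma 5(2) and (1) give $\Gamma\models_{\mathit{For}}\varphi$. The converse is the first part of Lemma 5. ∎

**Theorem 2 (Decision procedures).** Let $\vdash$ be a finitary logic in a finite signature with a binary connective, and let $k\ge1$ be an integer. The following are equivalent.

1. $\vdash$ is decidable in time $2^{O(n^k)}$, where $n$ is the number of subformulas.
2. Some table system decides $\vdash$ on polynomial-time computable columns $C(\Lambda)$ with $|C(\Lambda)|=O(|\Lambda|^k)$.
3. Some table system characterizes $\vdash$ and decides it on $\Lambda^+$ if $k=1$, and on $\Lambda^{(k)}$ if $k\ge2$.

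*Proof.* Clearly 3 implies 2. Under 2 there are $2^{O(n^k)}$ rows, and deletion takes time polynomial in their number and width. This gives 1.

Assume 1. Let $\mathcal A$ accept the degenerate diagrams and the proper diagrams with a derivable sequent. If $\Gamma\vdash\varphi$, it accepts every image of $(\Lambda,\Gamma,\varphi)$, by substitution invariance. So 3 follows from Lemma 5, the monotonicity property (1), and finitarity. ∎

A normal unimodal logic $L$ is taken in the signature $\{\bot,\to,\Box\}$, with the usual abbreviations and its local consequence relation.

**Corollary 1.** A normal unimodal logic is decided by a table system on polynomial-time computable columns iff its set of theorems is in EXPTIME. The columns can then be taken to be $\Lambda^{(k)}$ for a fixed $k$.

*Proof.* Only the difference between length and number of subformulas needs attention. Take fresh variables $q_\alpha$ for $\alpha\in\Lambda$. Let $\varepsilon$ be the conjunction of $q_p\leftrightarrow p$ for the variables of $\Lambda$ and of $q_\alpha\leftrightarrow c(q_{\alpha_1},\dots,q_{\alpha_r})$ for its other formulas. Then $\Gamma\vdash\varphi$ iff $L$ contains
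$$\bigwedge_{i\le n}\Box^i\varepsilon\ \to\ \Big(\bigwedge_{\gamma\in\Gamma}q_\gamma\to q_\varphi\Big).$$
Indeed, the antecedent implies each $q_\alpha\leftrightarrow\alpha$ in K, and it becomes a theorem on substituting $\alpha$ for $q_\alpha$. The displayed formula has length polynomial in $n$. Now apply Theorem 2. ∎

**Examples.** Corollary 1 covers GL, Grz and S4.3 [4]. Its proof also works for the bimodal provability logic GLB, with antecedent $\varepsilon\wedge[0]\varepsilon$. This logic is in PSPACE [23] and is Kripke incomplete [2].

Linear temporal logic is decidable in time $2^{O(n)}$ [24]. So is the finitary infinite-valued Łukasiewicz logic: choose a linear piece for each subformula and solve a linear program. Both therefore have finite-valued tables with at most $4n$ columns. In contrast, the decidable product logic $\mathrm K\times\mathrm K$ is non-elementary [10], so it has no tables on polynomial-time computable columns.

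## 4 Tables with Modally Characterized Values

We now return to the recipe of [18]. We show that it implies interpolation (Section 4.1), which leaves thirty-six candidates above S4. We exclude nineteen of them (Section 4.2) and construct tables for the rest (Section 4.3). Throughout, $L$ is a consistent normal unimodal logic and $\Delta$ ranges over its maximally consistent sets.

### 4.1 Transparency and Interpolation

**Definition 4 (Transparent table).** A *transparent table* for $L$ is a table system that decides $L$ on the columns $C(\Lambda)=\Lambda$, together with a one-variable formula $\iota(p)$ for each value $\iota$, such that:

- **(T1)** For all $\Delta$ and $\alpha$, exactly one $\iota$ satisfies $\iota(\alpha)\in\Delta$. Call it $v_\Delta(\alpha)$. The map $v_\Delta$ is a row on $\mathit{For}$ designating exactly $\Delta$.
- **(T2)** $L$ proves $\iota(p)\to\Box\bigvee_{\iota\Rightarrow\kappa}\kappa(p)$ for each $\iota$.
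- **(T3)** $L$ proves $\iota(p)\to\Diamond\bigvee_{\kappa\in U}\kappa(p)$ for each dependency $\iota\rightsquigarrow U$.

The maps $v_\Delta$ are the characteristic functions of [18]. By (T2), $v_\Delta\Rightarrow v_{\Delta'}$ whenever $\Delta'$ is a canonical successor of $\Delta$. By (T3), each demand of $v_\Delta$ is met at such a successor. Neither the number of values nor the depth of their defining formulas is bounded.

**Theorem 3 (Interpolation).** If $L$ has a transparent table, then $L$ has the Craig interpolation property.

*Proof.* Suppose $\varphi\to\psi\in L$ has no interpolant. Let $F_0$ be the set of formulas in the common variables of $\varphi$ and $\psi$. The set
$$\{\chi\in F_0\mid\varphi\to\chi\in L\}\cup\{\neg\psi\}$$
is consistent, so it extends to some $\Delta_2$. Then $(\Delta_2\cap F_0)\cup\{\varphi\}$ is consistent and extends to some $\Delta_1$. These two sets agree on $F_0$.

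Any pair $(\Delta_1,\Delta_2)$ agreeing on $F_0$ defines a row on $\Lambda=\mathrm{sub}(\varphi)\cup\mathrm{sub}(\psi)$. Use $v_{\Delta_1}$ on the first set and $v_{\Delta_2}$ on the second. The two agree on a common column $\alpha$, because every $\iota(\alpha)$ then lies in $F_0$.

These rows form a model. By symmetry, consider a demand made at $\alpha\in\mathrm{sub}(\varphi)$. By (T3), it is met at a successor $\Delta_1'$ of $\Delta_1$. For each $\chi\in\Delta_1'\cap F_0$ we have $\Diamond\chi\in\Delta_1\cap F_0\subseteq\Delta_2$. Hence
$$(\Delta_1'\cap F_0)\cup\{\chi\mid\Box\chi\in\Delta_2\}$$
is consistent and extends to a successor $\Delta_2'$ of $\Delta_2$. By (T2), the row of $(\Delta_1',\Delta_2')$ meets the demand.

The row of the original pair designates $\varphi$ but not $\psi$. So $\varphi\not\models_\Lambda\psi$, although $\varphi\vdash\psi$. This is a contradiction. ∎

Consider the following *shapes* $\lambda$ of finite rooted preorders. Height is measured in clusters.

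| Shape | Condition |
|---|---|
| IPC | none |
| KC | one final cluster |
| LP₂ | height at most 2 |
| LV | height at most 2, at most two final clusters |
| LS | height at most 2, one final cluster |
| Cl | a single cluster |

Let $L(\lambda,a,b)$ be the logic of the finite rooted preorders of shape $\lambda$ whose final clusters have at most $a$ points and whose other clusters have at most $b$ points. The value $\omega$ means no bound, and $b$ is omitted for Cl. These preorders are exactly the finite rooted frames of the logic.

**Maksimova's theorem** ([9, Ch. 8]; see also [14, 22]). *Every consistent normal extension of S4 with Craig interpolation is one of the following thirty-six logics:*

- $L(\lambda,a,b)$ *with* $\lambda\in\{\mathrm{IPC},\mathrm{KC}\}$ *and* $a,b\in\{1,2,\omega\}$;
- $L(\lambda,a,b)$ *with* $\lambda\in\{\mathrm{LP}_2,\mathrm{LV},\mathrm{LS}\}$ *and* $(a,b)\in\{(1,1),(2,1),(\omega,1),(1,2),(1,\omega)\}$;
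- $L(\mathrm{Cl},a)$ *with* $a\in\{1,2,\omega\}$.

Santschi and Vooijs [22] completed the proof that all of these have interpolation.

### 4.2 Models that a Table Cannot Reject

The *type* of a set $X$ at a point $x$ of a frame is the set of one-variable formulas true at $x$ when $p$ is interpreted by $X$. In this subsection, $X\to Y$ denotes $\bar X\cup Y$.

A pair $(X,Y)$ is *$L$-like at $x$* if there are an $L$-frame, subsets $A,B$ of it and a point $y$ such that $X$, $Y$ and $X\to Y$ have at $x$ the respective types of $A$, $B$ and $A\to B$ at $y$. A set $X$ is $L$-like if $(X,X)$ is. In a Kripke model we identify formulas with their truth sets.

**Lemma 6 (Obstruction).** Suppose a Kripke model refutes some $\varphi\in L$. Suppose also that, at every point, each $\alpha\in\mathrm{sub}(\varphi)$ is $L$-like, and so is each pair $(\alpha,\beta)$ with $(\alpha\to\beta)\in\mathrm{sub}(\varphi)$. Then $L$ has no transparent table.

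*Proof.* Suppose it has one. For each column $\alpha$ and each one-variable theorem $\chi(p)$ of $L$, the formula $\chi(\alpha)$ holds throughout the model. By (T1), each point $x$ therefore satisfies exactly one $\iota(\alpha)$. Let $v_x(\alpha)$ be this value. It is designated iff $\alpha$ is true at $x$.

For a column $\alpha\to\beta$, take witnesses $A,B,y$ as above. Interpret $p,q$ by $A,B$, and let $\Delta$ be the theory of $y$. Then $v_x$ takes on $\alpha,\beta,\alpha\to\beta$ the values of $v_\Delta$ on $p,q,p\to q$. Similarly, for a suitable $\Delta$, its values on $\alpha,\Box\alpha$ are those of $v_\Delta$ on $p,\Box p$, and $v_x(\bot)=v_\Delta(\bot)$. So $v_x$ is a row.

By (T2), $xRy$ implies $v_x\Rightarrow v_y$. By (T3), each demand of $v_x$ is met at a successor of $x$. Thus the rows $v_x$ form a model, and one of them does not designate $\varphi$. ∎

**Lemma 7 (Excluded logics).** A logic in Maksimova's list has no transparent table in each of these cases:

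1. $\lambda=\mathrm{LV}$;
2. $a=2$ and $\lambda\ne\mathrm{Cl}$;
3. $b=2$ and $\lambda\in\{\mathrm{IPC},\mathrm{KC}\}$;
4. $(a,b)=(1,\omega)$ and $\lambda\in\{\mathrm{LP}_2,\mathrm{LS}\}$.

*Proof.* We apply Lemma 6, using invariance of types under bisimulation.

For any subsets $X,Y$ of a non-empty set $E$, there are $A,B\subseteq\{1,2\}$ such that $A$, $B$ and $A\to B$ take the same sets of truth values as $X$, $Y$ and $X\to Y$. If one of $X,Y$ is constant, copy two points, possibly equal, that exhibit all values of the other. Otherwise take $A=B=\{1\}$ when $X\subseteq Y$, and $A=\{1\}$, $B=\{2\}$ when $X\not\subseteq Y$.

*Case 1.* The partial order with a root and three tips is not an $L$-frame, so some model on it refutes a theorem. A type at the root depends only on the truth value there and on the set of truth values at the tips. By the observation above, every pair is matched on the fork with two tips, which is an $L$-frame. At a tip, use the one-point frame.

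*Case 2.* The three-point cluster is not an $L$-frame. Given $X,Y$ and $x$ in it, take the $L$-frame with one point below a two-point cluster. Use $A,B$ on the cluster, and copy the values at $x$ to the root. For each of the three sets, the value at the root also occurs in the cluster. So its type is the required one.

*Case 3.* Take the chain of clusters $K=\{c_1,c_2,c_3\}<\{d,e\}<\{t\}$. Interpret variables by $p_i=\{c_i\}$, $g=\{d\}$ and $h=\{d,e,t\}$. Put $\gamma_i=\neg p_i\to g$. Let $\theta_1,\dots,\theta_l$ list the formulas
$$\Diamond\Box h,\qquad p_i\to\neg h,\qquad \neg h\to\Diamond p_i,\qquad \neg h\to(\gamma_i\to\neg\gamma_j)\quad(i\ne j).$$
They hold everywhere, so $\varphi=\Box\theta_1\to(\cdots\to(\Box\theta_l\to h))$ fails on $K$.

To see that $\varphi\in L$, suppose it fails at the root of a finite preorder. Take a maximal cluster containing a point where $h$ is false. The first formula makes this cluster non-final. The next two put a $p_i$-point in it for each $i$, and the last makes these three points distinct. This is impossible when $b=2$.

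The points outside $K$ generate $L$-frames. Each relevant set or pair, except $(\gamma_i,\neg\gamma_j)$, either involves at most one $p_i$ or is constant on $K$. It thus fails to distinguish two points of $K$, and identifying these gives an $L$-frame.

For the remaining pairs, each of $\gamma_i$, $\neg\gamma_j$ and $\gamma_i\to\neg\gamma_j$ contains exactly one of $d,e$. For such a set, a point $c\in K$ is bisimilar to whichever of $d,e$ has its truth value. This stays true after the other two points of $K$ are deleted. The resulting frame is an $L$-frame, so the pair is $L$-like at $c$.

*Case 4.* Take the chain $K=\{c_1,c_2\}<E=\{d,e\}<\{t\}$, with $u=\{c_1\}$, $h=\{d,e,t\}$ and $z=\{e,t\}$. Put
$$\eta_1=(\neg u\to h)\to z,\qquad\eta_2=(u\to h)\to\eta_1,$$
$$\varphi=\Box(h\to\Box h)\to(\Box\Diamond\Box z\to(\neg h\to\Box\eta_2)).$$
Then $\eta_1=\{c_2,e,t\}$ and $\eta_2=\{c_1,c_2,e,t\}$, and $\varphi$ fails on $K$. Classically, $\eta_2$ is equivalent to $h\to z$. If $\varphi$ fails at a point of a finite preorder, a successor satisfying $h\wedge\neg z$ is strictly above that point and is non-final. The height is then at least 3. Hence $\varphi\in L$.

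Again only points $c\in K$ need attention. Every subformula of $\varphi$ is an implication or an argument of one, so it suffices to check pairs. All but three pairs are constant on $E\cup\{t\}$ or constant on $K\cup E$. Collapsing that set to a point gives an $L$-frame.

The first exception is $(\neg h,\Box\eta_2)=(K,\{t\})$. It is matched at the bottom of the two-point chain, with $A$ the bottom and $B$ the top.

The other two are $(\neg u\to h,\,z)$ and $(u\to h,\,\eta_1)$. Each of their members and implications contains $t$. Each is either non-constant on $E$, or true on $E$ and non-constant on $K$. Thus at $c$ it has the type of a set that is non-constant on one cluster and true at a single point above it. Take a four-point cluster below a point, which is an $L$-frame. Let $A,B$ contain the top and take all four pairs of truth values on the cluster. The point with the same pair of values as $c$ is the required witness. ∎

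The four cases exclude, in turn, $5$, $8$, $4$ and $2$ logics not excluded before.

### 4.3 The Seventeen Logics

**Theorem 4 (Classification).** A consistent normal extension of S4 has a transparent table iff it is one of the following seventeen logics:

- $L(\lambda,a,b)$ with $\lambda\in\{\mathrm{IPC},\mathrm{KC}\}$ and $a,b\in\{1,\omega\}$;
- $L(\lambda,a,b)$ with $\lambda\in\{\mathrm{LP}_2,\mathrm{LS}\}$ and $(a,b)\in\{(1,1),(\omega,1),(1,2)\}$;
- $L(\mathrm{Cl},a)$ with $a\in\{1,2,\omega\}$.

*Proof.* Necessity follows from Theorem 3, Maksimova's theorem and Lemma 7. For sufficiency, fix a listed logic $L$ and consider these formulas.

| | Formula | A theorem when |
|---|---|---|
| (A) | $\Diamond\Box p\vee\Diamond\Box\neg p$ | $a=1$ |
| (B) | $(\Diamond\Box p\to\Box\Diamond\Box p)\wedge(\Diamond\Box\neg p\to\Box\Diamond\Box\neg p)$ | $\lambda=\mathrm{KC},\mathrm{LS},\mathrm{Cl}$ |
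| (C) | $(\Diamond\Box p\to\Box p)\wedge(\Diamond\Box\neg p\to\Box\neg p)$ | $\lambda=\mathrm{Cl}$ |
| (D) | $(\Box\Diamond\Box p\wedge\Box(\Box(p\to\Box p)\to p))\to p$ | $b=1$ |
| (E) | $(\Box\Diamond\Box p\wedge p)\to\Box p$ | $b=1$ and $\lambda=\mathrm{LP}_2,\mathrm{LS}$ |

The last column is checked on finite frames, where $\Box\Diamond\Box p$ says that $p$ holds at all accessible final points. For (D), a maximal point refuting $p$ is non-final, hence alone in its cluster, and so satisfies $\Box(p\to\Box p)$. Also put
$$\mu(p)=\Diamond(p\wedge\Diamond\neg p)\wedge\Diamond(\neg p\wedge\Diamond p),\qquad\pi(p)=(p\leftrightarrow\neg\mu(p)).$$
Let $S$ be the set of subformulas of (A)–(E) and $\pi(p)$.

*The system.* Put $v_\Delta(\alpha)=\{\chi\in S\mid\chi(\alpha)\in\Delta\}$. The values are the sets arising in this way, and those containing $p$ are designated. The formula $\iota(p)$ is the conjunction of the members of $\iota$ and the negations of the members of $S\setminus\iota$.

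Let $\tilde c(\iota_1,\dots,\iota_r)$ consist of all $v_\Delta(c(\alpha_1,\dots,\alpha_r))$ with $v_\Delta(\alpha_i)=\iota_i$. Should there be none, output an extra undesignated value $\dagger$, with defining formula $\bot$ and dependency $\dagger\rightsquigarrow\varnothing$. This value occurs in no model. For the other values, put $\iota\Rightarrow\kappa$ iff every boxed member of $\iota$ belongs to $\kappa$. For each $\Box\chi\in S\setminus\iota$, add $\iota\rightsquigarrow\{\kappa\mid\chi\notin\kappa\}$.

Conditions (T1)–(T3) hold because $L\supseteq\mathrm{S4}$. So the restrictions of the $v_\Delta$ form a model, and $\Gamma\nvdash\varphi$ implies $\Gamma\not\models_\Lambda\varphi$.

*From rows to worlds.* Conversely, let $x\in\mathcal T(\Lambda)$ designate $\Gamma$ but not $\varphi$. The set $W=\{w\in\mathcal T(\Lambda)\mid x\Rightarrow w\}$ is a finite preorder under $\Rightarrow$. Make a variable true at the rows designating it. For $w\in W$, $\alpha\in\Lambda$ and $\chi\in S$, we have
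$$w\Vdash\chi(\alpha)\quad\text{iff}\quad\chi\in w(\alpha).\tag{2}$$
This is proved by induction on $\alpha$, with an inner induction on $\chi$. The case $\chi=p$ follows from the multifunctions. In particular, $p\in w(\Box\beta)$ iff $\Box p\in w(\beta)$. The Boolean steps hold because values come from maximally consistent sets. If $\Box\chi\in w(\alpha)$, then each successor gives $\alpha$ a value containing $\Box\chi$, and hence $\chi$. If $\Box\chi\notin w(\alpha)$, a dependency provides a successor where the value of $\alpha$ omits $\chi$.

By (2), $x$ satisfies $\Gamma$ and refutes $\varphi$. Moreover, those of (A)–(E) that belong to $L$ hold throughout $W$ for every column. It remains to move to an $L$-frame.

*Final clusters.* On a final cluster, the boxed members of the value of $\alpha$ depend only on the set of truth values that $\alpha$ takes there. The whole value depends on this set and on the truth value at the point.

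If $a=1$, then (A) makes every column constant on each final cluster. All rows in the cluster then coincide, so it is a singleton. If $\lambda$ is KC, LS or Cl, then (B) at $x$ shows that each column takes the same set of truth values on all final clusters. Their rows are then mutually related, so there is only one final cluster. This settles the four logics with $b=\omega$.

*The case $\lambda\in\{\mathrm{IPC},\mathrm{KC}\}$, $b=1$.* As in the usual argument for Grz, delete all edges between distinct points of the same non-final cluster. The result is a preorder with the same final clusters, and $x$ generates an $L$-frame in it.

The truth of all columns is preserved provided every false $\Box\alpha\in\Lambda$ keeps a witness. Suppose this fails at $y$. Then $y$ is non-final and satisfies $\alpha\wedge\neg\Box\alpha$, and $\alpha$ holds strictly above its old cluster. Some point $z$ of that cluster refutes $\alpha$. In $W$, every point of the cluster sees $y$ and therefore refutes $\Box(\alpha\to\Box\alpha)$. So (D) fails for $\alpha$ at $z$, a contradiction.

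*The case $\lambda\in\{\mathrm{LP}_2,\mathrm{LS}\}$, $b=1$.* Keep only $x$ and the final points. By (E), if a column $\Box\alpha$ is false at $x$, then $\alpha$ is false at $x$ or at a final point. The truth of all columns is preserved, and the frame is an $L$-frame.

*The case $\lambda=\mathrm{Cl}$, $a\in\{1,\omega\}$.* Let $F$ be the final cluster. By (C), a column that is constant on $F$ is constant on $W$. For any other column, every point sees both truth values. In either case, having the same truth value is a bisimulation for that column. So $x$ has the same boxed members in each column as the rows of $F$. Hence $W=F$.

*The logics $L(\mathrm{LP}_2,1,2)$, $L(\mathrm{LS},1,2)$ and $L(\mathrm{Cl},2)$.* On their frames, $\mu(p)$ says that $p$ is non-constant on the current cluster. Thus $\pi(p)$ gives the truth value of $p$ at the other point of that cluster, or at the point itself if there is no other. Therefore $L$ proves
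$$\neg\pi(\bot),\qquad\pi(p\to q)\leftrightarrow(\pi(p)\to\pi(q)),\qquad\pi(\Box p)\leftrightarrow\Box p,$$
$$\Box p\leftrightarrow(p\wedge\pi(p)\wedge\Box\Diamond\Box p),$$
where the last conjunct is omitted for Cl. The values of $x$ on any column and its immediate subformulas are jointly realized in some $\Delta$. By (2), the corresponding instances of these laws hold at $x$ for the columns $\bot$, $\alpha\to\beta$ and $\Box\alpha$.

Take the final points of $W$, or no points in the case of Cl, and put a new cluster $\{y,y'\}$ below them. This is an $L$-frame. Make a variable $q$ true at $y$ iff $x\Vdash q$, and at $y'$ iff $x\Vdash\pi(q)$. The four laws give, by induction on $\alpha\in\Lambda$,
$$y\Vdash\alpha\ \text{ iff }\ x\Vdash\alpha,\qquad y'\Vdash\alpha\ \text{ iff }\ x\Vdash\pi(\alpha).$$

In every case, a point of an $L$-frame satisfies $\Gamma$ and refutes $\varphi$. Hence $\Gamma\nvdash\varphi$. ∎

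The list contains S4, S4.1, S4.2, Grz, Grz.2, S4.4 and S5. It omits S4.3. It also omits $L(\mathrm{LV},1,1)$, which has an ordinary finite matrix. So transparency is a real restriction even when only subformulas are used as columns.

## 5 Concluding Remarks

With unrestricted values and auxiliary columns, the deletion method is limited only by computability and complexity. Tables of polynomial width exist for exactly the normal unimodal logics in EXPTIME. With transparent values and only subformulas as columns, the method implies interpolation and reaches seventeen logics above S4.

These results concern semantics defined by dependencies between rows. They do not say that the same Nmatrices are adequate under Kearns' level valuations. The systems of Section 3 also have very many values and are not proposed as practical provers.

One intermediate case remains open. With unrestricted values and only subformulas as columns, decidability in time $2^{O(n)}$ is necessary. Theorem 2 shows that it is sufficient once at most $3n$ columns are added. We do not know whether these columns can always be avoided.
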